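# The stability of joint and partially shared components in multi-source factor models is a quantum query complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for multi-source data divide the signal of each source according to which other sources share it. Partially shared components are commonly extracted one after another, so the result depends on an ordering, and the best achievable accuracy has been unknown. We determine this accuracy. Suppose that the components are uncorrelated and that each score subspace is known up to an angle $\theta$. For the components selected by any sharing rule, the minimax error lies between $\chi\theta$ and $\frac12\arcsin(\chi\sin2\theta)$ whenever $\chi\theta<1/2$. Here $\chi$ is the general adversary bound of the rule, the semidefinite program that characterizes its quantum query complexity. An order-invariant spectral estimator achieves the upper bound. In a Gaussian factor model with unknown noise covariance and signal-to-noise ratio $\lambda$, the minimax rate is $\min\{1,\lambda^{-1}+\chi\lambda^{-2}\}$. For correlated components, $\chi$ is replaced by a one-sided version that can be exponentially larger.

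## 1 Introduction

Many studies measure the same subjects on several platforms, as in multi-omics studies of cancer. A latent factor may then act on every data block, on a single block, or on a subset of the blocks. An integrative analysis should recover these *joint*, *individual* and *partially shared* components.

JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018) separate joint from individual variation. Partial sharing is handled by penalized factorizations (Gaynanova and Li, 2019; Lock et al., 2022; Yi et al., 2023) or by sequential searches through subsets of blocks (Choi and Jung, 2022; Prothero et al., 2024). Kim and Jung (2026) combine alignment tests with such a search. They point out that its output depends on the order of the subsets, and they ask for an order-invariant method with guarantees of uniqueness and stability.

The available error analyses concern mainly the globally shared subspace. Sergazinov et al. (2025) give perturbation bounds for products of projections. Yang and Ma (2025), Song et al. (2026) and Agterberg (2026) study minimax estimation under noise with independent entries. These works do not determine how accuracy depends on the sharing structure, or which estimator is best for a general partially shared component.

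We answer both questions. A sharing rule, such as "present in at least three blocks", is a Boolean function of the set of blocks on which a factor acts. We show that the corresponding subspace amplifies errors in the blocks by exactly the general adversary bound of this function (Høyer et al., 2007). Under Gaussian noise with unknown covariance, it follows that the subspace can be estimated consistently if and only if the squared signal-to-noise ratio dominates the quantum query complexity of the rule. The optimal estimator uses no quantum computation. It needs a semidefinite program, a least-squares problem and an eigendecomposition.

Several of our tools are borrowed. The duality in Lemma 6 is that of the filtered and relative $\gamma_2$ norms (Lee et al., 2011; Belovs, 2015), a form of the factorization of completely bounded maps (Paulsen, 2002). The Lipschitz inequality in Corollary 2 is implicit in that duality. Our statistic is a matrix-valued analogue of the witness size of a span program (Reichardt, 2011; Ito and Jeffery, 2019), and we analyze it with the reflection argument of Davis and Kahan (1970). The new contributions are the estimator, its sharp error bound and the minimax theorems.

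Section 2 sets up the model, and Section 3 states the limits of segmentation. Section 4 constructs the estimator, and Section 5 gives examples and comparisons. All proofs are in the Supplementary Material.

## 2 Integrative factor model with partial sharing

Let $X_k=A_k+E_k\in\mathbb R^{p_k\times n}$, $k\in[K]$, be the data blocks, with score subspaces $V_k=\operatorname{row}(A_k)$. A *pattern* is a set $S\subseteq[K]$. Given a collection $\mathcal D$ of allowed patterns, a *segmentation* is a decomposition
$$
\mathbb R^n=\bigoplus_{S\in\mathcal D}W_S,\qquad V_k=\bigoplus_{S\ni k}W_S .
$$
Thus $W_{[K]}$ is joint, $W_{\{k\}}$ is individual, and $W_\emptyset$ carries no signal. The dimensions are unknown and may be zero. The choice $\mathcal D=2^{[K]}$ places no restriction on the patterns.

The *uncorrelated class* $\mathcal O(\mathcal D)$ consists of the segmentations whose components are mutually orthogonal. For $\kappa>1$, the *correlated class* $\mathcal C_\kappa(\mathcal D)$ consists of their images under invertible maps $F$ with $\|F\|\|F^{-1}\|\le\kappa$. Matrix norms are operator norms unless marked otherwise.

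A *sharing rule* is a nonempty proper subset $\mathcal F\subset\mathcal D$, and its *target* is
$$
T=\bigoplus_{S\in\mathcal F}W_S .
$$
In the correlated class we take $\mathcal F$ to be increasing, meaning closed under supersets within $\mathcal D$. Otherwise the $V_k$ do not determine $T$. If a single component is identified by making it orthogonal to the more widely shared ones, as in Prothero et al. (2024), its projection is a difference of projections onto targets of increasing rules.

Write $\angle(V,V')=\arcsin\|P_V-P_{V'}\|$, where $P_V$ is the orthogonal projection onto $V$. This is the largest principal angle, or $\pi/2$ if the dimensions differ. It is a metric (see Albeverio and Motovilov, 2021). As in AJIVE and DIVAS, we start from estimated score subspaces with a perturbation bound.

**Assumption 1** (perturbation bound). The observed subspaces satisfy $\angle(\hat V_k,V_k)\le\theta$ for all $k$, where $0<\theta<\pi/4$.

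The minimax error over a class is
$$
\mathfrak R(\theta)=\inf_{\hat T}\ \sup\ \angle\big(\hat T(\hat V_1,\dots,\hat V_K),\,T\big).
$$
The supremum is over the class and over all observations allowed by Assumption 1.

## 3 Theoretical limits of segmentation

### 3.1 The uncorrelated case

Let $\Gamma$ range over real matrices with rows $S'\in\mathcal D\setminus\mathcal F$ and columns $S\in\mathcal F$. Put $\Delta_k(S',S)=1\{k\in S\triangle S'\}$, write $\circ$ for the entrywise product, and define
$$
\chi^\pm(\mathcal F)=\max\{\|\Gamma\|:\ \|\Gamma\circ\Delta_k\|\le1\text{ for all }k\}.\tag{1}
$$
One can read $\Gamma$ as an infinitesimal rotation of the components. It moves the target at speed $\|\Gamma\|$. Block $k$ is affected only by the entries that mix a component inside the block with one outside it. A matrix with one nonzero entry shows that $\chi^\pm\ge1$.

**Theorem 1** (Minimax error for uncorrelated components). *Let $n\ge|\mathcal D|$. Over $\mathcal O(\mathcal D)$,*
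$$
\mathfrak R(\theta)\ge\min\{\chi^\pm\theta,\ \pi/4\}.
$$
*If $\chi^\pm\sin2\theta<1$, the order-invariant estimator of Section 4 finds $\dim T$ exactly and gives*
$$
\mathfrak R(\theta)\le\tfrac12\arcsin(\chi^\pm\sin2\theta).
$$

The ratio of the two bounds is at most $\pi/2$. It is also $1+O((\chi^\pm\theta)^2)$, uniformly in $n$, $K$ and the rule. If $\chi^\pm\sin2\theta\ge1$, the lower bound is at least $1/2$, so no estimator is accurate.

Program (1) is known in another context. For a function $f$ on $\mathcal D$, let $Q(f)$ be the number of queries "is $k\in S$?" that a quantum algorithm needs to compute $f(S)$ with error probability at most $1/3$. Let $\operatorname{Adv}^\pm(f)$ be the maximum in (1) taken over symmetric $\mathcal D\times\mathcal D$ matrices that vanish where $f(S)=f(S')$. Then
$$
Q(f)\asymp\operatorname{Adv}^\pm(f)\tag{2}
$$
with universal constants (Høyer et al., 2007; Reichardt, 2011; Lee et al., 2011, Theorem 1.1). For the indicator of $\mathcal F$ we have $\operatorname{Adv}^\pm=\chi^\pm$. Writing $Q(\mathcal F)$ for its query complexity, we obtain
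$$
\mathfrak R(\theta)\asymp\min\{1,\ Q(\mathcal F)\,\theta\}.
$$

**Corollary 2** (Uniqueness and stability). *Any two members of $\mathcal O(\mathcal D)$ satisfy*
$$
\|P_T-P_{T'}\|\le\chi^\pm(\mathcal F)\max_k\|P_{V_k}-P_{V_k'}\|,
$$
*and the constant is best possible when $n\ge|\mathcal D|$. The constant for the whole segmentation, $\max_{\mathcal F}\chi^\pm(\mathcal F)$, has the order of the quantum query complexity of identifying an unknown $S\in\mathcal D$.*

### 3.2 Extensions to correlated components

Without orthogonality, the complement $V_k^\perp$ is no longer a sum of components, and the constraints in (1) become one-sided. For increasing $\mathcal F$, put $Z_k(S',S)=1\{k\in S\setminus S'\}$ and
$$
\chi^\uparrow(\mathcal F)=\max\{\|\Gamma\|:\ \|\Gamma\circ Z_k\|\le1\text{ for all }k\}.
$$
Every entry of $\Gamma$ appears in some constraint, so $\chi^\pm\le\chi^\uparrow<\infty$.

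To treat specified angles between components, we use a more general model. A *template* is a Euclidean space with $K$ subspaces and a target subspace, all arbitrary. Fix finitely many templates, of dimensions $d_1,d_2,\dots$. Let $\mathcal C_\kappa$ consist of their orthogonal direct sums, with any multiplicities, mapped onto $\mathbb R^n$ by invertible maps of condition number at most $\kappa$.

Let $\mathcal A$ be the algebra of block-diagonal matrices with block sizes $d_i$, equipped with the Frobenius inner product. The subspaces and the target define projections $P_k,\Pi\in\mathcal A$, and we assume $\Pi\ne0,I$. These act on $\mathcal A$ by left multiplication, which makes $\mathcal A$ the direct sum with $d_i$ copies of template $i$. Define
$$
\chi=\sup\big\{\|(I-\Pi)H\Pi\|:\ \|(I-P_k)HP_k\|\le1\text{ for all }k\big\},\tag{3}
$$
where $H$ ranges over linear operators on $\mathcal A$. This is finite whenever the target is built from the $K$ subspaces by a fixed formula of sums and intersections. Indeed, an operator preserving all $K$ subspaces then preserves the target, and the space of operators is finite-dimensional.

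Patterns are the one-dimensional templates. For them $\Pi$ commutes with every $P_k$, so $H$ can be replaced by $\Gamma=(I-\Pi)H\Pi$, and $\chi=\chi^\uparrow$. If we append the $K$ orthogonal complements to the list of subspaces, then $\chi=\chi^\pm$ and $\mathcal C_1=\mathcal O(\mathcal D)$.

**Theorem 3** (Minimax error for correlated components). *Let $\kappa>1$ and $\chi<\infty$.*

*(a) If $\kappa^2\chi\sin2\theta<1$, then $\mathfrak R(\theta)\le\frac12\arcsin(\kappa^2\chi\sin2\theta)$ over $\mathcal C_\kappa$.*

*(b) If $n-\dim\mathcal A$ is zero or a sum of template dimensions, then $\liminf_{\theta\to0}\mathfrak R(\theta)/\theta\ge\chi$.*

*(c) Over $\mathcal C_\kappa(\mathcal D)$ with $n\ge|\mathcal D|$, for every $\theta$,*
$$
\mathfrak R(\theta)\ge\arctan\min\{1,\ \sqrt\kappa-1,\ \tfrac12\chi^\uparrow\sin\theta\}.
$$

Letting $\theta\to0$ and then $\kappa\downarrow1$ shows that (3) is the exact local minimax constant, whatever the angles within the templates. For patterns this limit is $\chi^\uparrow$, while the constant under exact orthogonality is $\chi^\pm$. The two can be far apart.

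**Theorem 4** (Cost of allowing correlation). *Every rule has $\chi^\pm\le K$. There are a constant $c>0$ and, for infinitely many $K$, an increasing rule on $\mathcal D=2^{[K]}$ with $\chi^\uparrow\ge2^{cK}$.*

Orthogonality between components is therefore a substantial statistical assumption. The example uses exponentially many components.

### 3.3 Gaussian noise with unknown covariance

Assumption 1 allows adversarial perturbations. We now show that the same constants govern an approximate factor model in the sense of Chamberlain and Rothschild (1983).

Label the block to be decomposed by $0$ and the others by $1,\dots,K$. Let
$$
X_k=L_k\Xi+E_k,\qquad k=0,\dots,K,
$$
where $\Xi$ has $n$ columns and independent $N(0,1)$ entries. The columns of the stacked noise are independent $N(0,\Psi)$ vectors, independent of $\Xi$. Put $U_k=\operatorname{row}(L_k)$, and fix $\phi\in(0,\pi/4]$.

**Assumption 2** (approximate factor model). The unknown $L_k$ and $\Psi$ satisfy the following.

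1. Each $L_k$ has rank at most $r$ and nonzero singular values at least $\lambda$. Each diagonal block of $\Psi$ has norm at most $1$.
2. Every vector of $U_0$ orthogonal to $U_0\cap U_k$ makes an angle of at least $\phi$ with $U_k$.
3. Within $U_0$, the subspaces $U_0\cap U_k$, $k\in[K]$, have a segmentation in $\mathcal O(\mathcal D)$.

The third condition concerns only the components of block $0$. If $U_{\mathcal F}\subseteq U_0$ is the target of this segmentation, the score subspace to be estimated is $T=\Xi^\top U_{\mathcal F}$.

**Theorem 5** (Minimax rate under Gaussian noise). *Fix $\tau>0$. Suppose that $\lambda\ge1$, $|\mathcal D|\le r\le p_k\le n/\tau$ and $n\ge C_0\lambda^4\{r+\log(K\lambda)\}$, where $C_0$ is a large absolute constant. Over the models satisfying Assumption 2,*
$$
\inf_{\hat T}\ \sup\ \mathbb E\,\angle(\hat T,T)\ \asymp\ \min\Big\{1,\ \frac1\lambda+\frac{\chi^\pm(\mathcal F)}{\lambda^2}\Big\}.
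$$
*The same holds with $\mathcal C_\kappa(\mathcal D)$ and $\chi^\uparrow$ in place of $\mathcal O(\mathcal D)$ and $\chi^\pm$. The implied constants depend only on $\tau,\phi,\kappa$. The lower bound without the term $1/\lambda$ holds even if the noise is independent across blocks.*

In this regime, uncorrelated components can be estimated consistently if and only if
$$
\lambda^2/Q(\mathcal F)\to\infty .
$$
The obstruction does not disappear as $n$ grows, because the proof exhibits two different targets that give the same data distribution.

## 4 Method

The estimator has two stages. We first compute weights from the sharing rule, and then combine the observed projections with these weights. We use the notation of (3). In the uncorrelated case, $k$ also runs over the complements, whose observed versions are $\hat V_k^\perp$.

### 4.1 Choice of the weights

A *certificate of value $c$* is a finite family of labels $k(a)$ and matrices $B_a\in(I-P_{k(a)})\mathcal A$, $C_a\in P_{k(a)}\mathcal A$ such that
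$$
\sum_aB_a\otimes C_a=(I-\Pi)\otimes\Pi,\qquad
\sum_aB_a^\top B_a\preceq cI,\qquad
\sum_aC_a^\top C_a\preceq cI.\tag{4}
$$

**Lemma 6.** *If $\chi<\infty$, the smallest value of a certificate is $\chi$, and it is attained.*

Regard each pair $(B_a,C_a)$ as a vector, and let $G_k$ be the sum of the outer products of the pairs with label $k$. Conditions (4) are linear equations and linear matrix inequalities in $G_k\succeq0$. They form a semidefinite program of size polynomial in $K$ and $\dim\mathcal A$. For patterns, $\dim\mathcal A=|\mathcal D|$.

The optimal tuples $(G_k)$ form a compact convex set. We choose its unique element of least Frobenius norm.

For example, take $\mathcal F=\{[K]\}$ and identify $\mathcal A$ with the functions on $\mathcal D$. A certificate of value $\sqrt K$ is
$$
C_k(S)=K^{-1/4}\,1\{S=[K]\},\qquad
B_k(S)=K^{1/4}\,\frac{1\{k\notin S\}}{K-|S|},\tag{5}
$$
with $B_k([K])=0$.

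### 4.2 An order-invariant alignment statistic

Write $\hat P_k=P_{\hat V_k}$ and set
$$
R_k=\tan\theta\,\hat P_k+\cot\theta\,(I-\hat P_k).
$$
For $x\in\mathbb R^n$, define
$$
q(x)=\min\Big\{\sum_aL(C_a)^\top R_{k(a)}L(C_a):\ L:\mathcal A\to\mathbb R^n\text{ linear},\ L(\Pi)=x\Big\}.\tag{6}
$$
For patterns, (6) splits $x$ into one piece for each $S\in\mathcal F$ and penalizes combinations of pieces that leave the blocks in which they should lie. It is a least-squares problem, so $q(x)=x^\top\hat Mx$ for a matrix $\hat M\succeq0$.

**Algorithm 1: Estimation of a target subspace.**

1. Compute the optimal certificate of least norm.
2. Form $\hat M$ from (6).
3. Return the span $\hat T$ of the eigenvectors of $\hat M$ with eigenvalue less than $1$.

The form $q$ depends on the certificate only through $(G_k)$. Relabelling the blocks merely relabels the least-norm solution. Hence $\hat T$ is order-invariant on every input.

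**Theorem 7** (A $\sin2\theta$ theorem for segmentation). *Consider a member of $\mathcal C_\kappa$, $\kappa\ge1$, under Assumption 1. Use any certificate of value $c$ in (6), and suppose that $s=\kappa^2c\sin2\theta<1$. Then $\hat M$ has exactly $\dim T$ eigenvalues in $[0,s]$, and all the others are at least $1/s$. Moreover,*
$$
\angle(\hat T,T)\le\tfrac12\arcsin s .
$$

The guarantee is deterministic, so it holds simultaneously for all rules with $s<1$. The corresponding part $A_kP_T$ of block $k$ can be reconstructed as $X_kP_{\hat T}$, with error at most $\|E_k\|+\|A_k\|\sin\angle(\hat T,T)$.

### 4.3 Identifying the patterns

Any $\mathcal D$ containing the patterns that occur may be used, even if it was chosen from the data. In the uncorrelated class, the exact collection can be found when $\sqrt K\sin2\theta<1$.

For $S\subseteq[j]$, apply certificate (5) to the $j$ subspaces $\hat V_k$, $k\in S$, and $\hat V_k^\perp$, $k\in[j]\setminus S$. Theorem 7 gives the total dimension of the components whose pattern restricts to $S$. Increase $j$ from $1$ to $K$, extending only the sets of positive dimension. At most $n$ sets survive each step, so at most $2nK$ eigendecompositions are needed.

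## 5 Examples and comparisons

### 5.1 Globally shared components

With certificate (5), $\hat M=K^{-1/2}\sum_kR_k$. Then $\hat T$ is a leading eigenspace of $\sum_k\hat P_k$, the matrix used by Feng et al. (2018) and Kim and Jung (2026). This choice is exactly minimax, and the upper bound of Theorem 1 is attained.

**Proposition 8.** *Let $\mathcal D=2^{[K]}$, $\mathcal F=\{[K]\}$, $n\ge2^K$ and $\sqrt K\sin2\theta<1$. Over $\mathcal O(\mathcal D)$,*
$$
\mathfrak R(\theta)=\tfrac12\arcsin(\sqrt K\sin2\theta).
$$

For two blocks with correlated individual components, take the four pattern templates and a plane containing two individual lines at angle $\varphi$. For the joint target, $\chi=1/\sin(\varphi/2)$. The upper bound follows from $\sum_k(I-P_k)\succeq(1-\cos\varphi)(I-\Pi)$. Equality holds when $H$ sends the joint direction to a multiple of the bisector. At the angle $\pi/8$ used in the simulations of Kim and Jung, $\chi\approx5.13$.

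### 5.2 Partially shared components

For a single pattern, $\Gamma$ is a column, and (1) becomes a linear program:
$$
\chi^\pm(\{S\})^2=\max\Big\{\sum_{S'\ne S}w_{S'}:\ w\ge0,\ \sum_{S':\,k\in S\triangle S'}w_{S'}\le1\text{ for all }k\Big\}.\tag{7}
$$
This gives the first two rows of the table below, for $K\ge2$. The remaining rows follow from (2), Corollary 2 and known query complexities.

| Allowed patterns | Target | $\chi^\pm$ | Source |
|---|---|---|---|
| $\emptyset$, singletons, $[K]$ | Joint space | $\sqrt{K/(K-1)}$ | (7) |
| Any collection containing $[K]$ and all $[K]\setminus\{k\}$ | Joint space | $\sqrt K$ | (7) |
| All | Shared by at least $t$ blocks | $\asymp\sqrt{t(K-t+1)}$ | Beals et al. (2001) |
| All | An AND/OR rule naming each block once | $\asymp\sqrt K$ | Barnum and Saks (2004); Reichardt (2011) |
| Worst collection of $\nu$ patterns, $2\le\nu\le K$ | Worst rule | $\asymp\sqrt\nu$ | Kothari (2014) |
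| Worst collection of $\nu>K$ patterns | Worst rule | $\asymp\sqrt{\dfrac{K\log_2\nu}{1+\log_2(K/\log_2\nu)}}$ | Kothari (2014) |

By Theorem 5, the first two rows have different statistical consequences. With only joint and individual components, $\lambda\to\infty$ suffices to estimate the joint space. Once partial sharing is allowed, $\lambda^2/\sqrt K\to\infty$ can be necessary.

Hierarchical deflation can lose a factor of order $\sqrt K$ under every ordering of subsets of equal size. Let $K=2m+1$, and allow the patterns
$$
\emptyset,\qquad S_0=[2m],\qquad S_j=[K]\setminus\{2j-1,2j\}\quad(j\in[m]).
$$
The constraints $k=1$ and $k=K$ in (7) give $\chi^\pm(\{S_0\})\le\sqrt2$.

A procedure that visits larger subsets first, and finds the correct ranks, extracts $W_{S_0}$ before any other component. If it computes this component from the blocks in $S_0$, as in Kim and Jung (2026, Section 4.5), the constraint $k=K$ is lost. The weights $w_{S_j}=1$ then become feasible. By Theorem 1, its worst-case error is at least $\min\{\sqrt m\,\theta,\pi/4\}$.

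## 6 Conclusions

The best accuracy for a joint or partially shared subspace is determined by a semidefinite program, and the dual program supplies an order-invariant estimator. For uncorrelated components its value is the general adversary bound. Results on quantum queries therefore translate into statements about the signal strength needed for data integration.

Some questions remain open. Our lower bounds use either bounded perturbations or an unknown noise covariance, and noise known to be white may allow smaller errors. Theorem 5 does not cover sample sizes below order $\lambda^4\{r+\log(K\lambda)\}$. For correlated classes with fixed $\kappa$, the leading constant is determined only within a factor $\kappa^2$. We have not studied the estimator numerically.

---

# Supplementary Material

## S1 Technical details and proofs

For multiplicities $q_i\ge0$, write $\pi(A)=\bigoplus_iA_i\otimes I_{q_i}$ for $A\in\mathcal A$. This map preserves products, transposes and the order $\preceq$. Every member of $\mathcal C_\kappa$ has the form
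$$
V_k=F\operatorname{range}\pi(P_k),\qquad T=F\operatorname{range}\pi(\Pi),\qquad\|F\|\|F^{-1}\|\le\kappa .
$$

We use two elementary facts repeatedly. First, if one observation is compatible with two targets, every estimator errs by at least half their angle on one of them. Second, two subspaces at angle at most $2\theta<\pi/2$ have a midpoint within $\theta$ of both, spanned by the bisectors of their principal vectors.

### S1.1 Proof of Lemma 6

Suppose that (4) holds, and let $H$ be any operator on the space of $\pi$. Applying the bilinear map $(B,C)\mapsto\pi(B)^\top H\pi(C)$ to (4) gives
$$
\pi(I-\Pi)H\pi(\Pi)=\sum_a\pi(B_a)^\top\big[\pi(I-P_{k(a)})H\pi(P_{k(a)})\big]\pi(C_a).
$$
By the Cauchy–Schwarz inequality,
$$
\|\pi(I-\Pi)H\pi(\Pi)\|\le c\max_k\|\pi(I-P_k)H\pi(P_k)\|.\tag{S1}
$$
Taking $q_i=d_i$ shows that $\chi\le c$.

For the converse, consider the set of triples
$$
\Big(\sum_aB_a\otimes C_a,\ Y,\ Y'\Big),\qquad Y\succeq\sum_aB_a^\top B_a,\quad Y'\succeq\sum_aC_a^\top C_a,
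$$
with symmetric $Y,Y'\in\mathcal A$, $B_a\in(I-P_{k(a)})\mathcal A$ and $C_a\in P_{k(a)}\mathcal A$. The three sums are linear in the positive semidefinite operators $G_k$, and $\sum_k\operatorname{tr}G_k\le\operatorname{tr}Y+\operatorname{tr}Y'$. Hence the set is a closed convex cone.

Suppose that it does not contain $((I-\Pi)\otimes\Pi,\chi I,\chi I)$. Separation gives a bilinear form $\omega$ and symmetric $\rho,\sigma\in\mathcal A$ such that the functional
$$
(t,Y,Y')\mapsto\operatorname{tr}(\rho Y)+\operatorname{tr}(\sigma Y')-2\omega(t)
$$
is nonnegative on the cone, while
$$
2\omega(I-\Pi,\Pi)>\chi(\operatorname{tr}\rho+\operatorname{tr}\sigma).\tag{S2}
$$
The empty family shows that $\rho,\sigma\succeq0$. After adding small multiples of $I$, we may assume that they are positive definite.

Define $H$ on $\mathcal A$ by $\langle B,HC\rangle=\omega(B\rho^{-1/2},C\sigma^{-1/2})$. Right multiplication preserves $(I-P_k)\mathcal A$ and $P_k\mathcal A$. For $B$ and $C$ in these spaces, families with one term therefore give
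$$
2\langle B,HC\rangle\le\|B\|_F^2+\|C\|_F^2 .
$$
Thus $H$ is feasible in (3), and
$$
\omega(I-\Pi,\Pi)=\big\langle(I-\Pi)\rho^{1/2},\,H(\Pi\sigma^{1/2})\big\rangle\le\chi\sqrt{\operatorname{tr}\rho\,\operatorname{tr}\sigma}.
$$
This contradicts (S2). ∎

### S1.2 Proof of Theorem 7

A unit vector $z\in V_k$ has $\|(I-\hat P_k)z\|\le\sin\theta$. Since $\cot\theta>\tan\theta$,
$$
z^\top R_kz\le\tan\theta\cos^2\theta+\cot\theta\sin^2\theta=\sin2\theta .
$$
In the same way, $w^\top R_k^{-1}w\le\sin2\theta$ for every unit vector $w\perp V_k$.

*An upper bound on $T$.* For $x\in T$, take $L(C)=F\pi(C)F^{-1}x$. Then $L(\Pi)=x$ and $L(C_a)\in V_{k(a)}$. By (4), $\sum_a\|L(C_a)\|^2\le\kappa^2c\|x\|^2$. Hence
$$
q(x)\le s\|x\|^2\qquad(x\in T).\tag{S3}
$$

*A lower bound away from $T$.* For a unit vector $y\perp T$, take $L'(B)=F^{-\top}\pi(B)F^\top y$. Then
$$
L'(I-\Pi)=y,\qquad L'(B_a)\perp V_{k(a)},\qquad\sum_a\|L'(B_a)\|^2\le\kappa^2c .
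$$
Let $x\in\mathbb R^n$ be arbitrary, and let $L$ attain the minimum in (6). The tensor identity in (4) gives $\langle y,x\rangle=\sum_a\langle L'(B_a),L(C_a)\rangle$. By Cauchy–Schwarz,
$$
\langle y,x\rangle^2\le\Big(\sum_aL'(B_a)^\top R_{k(a)}^{-1}L'(B_a)\Big)q(x)\le s\,q(x).\tag{S4}
$$
In particular, $q(y)\ge1/s$. Together with (S3), the Courant–Fischer theorem proves the claim about eigenvalues. Thus $\dim\hat T=\dim T$.

*The angle.* Suppose that $\beta=\angle(\hat T,T)>0$. The principal vectors for $\beta$ provide unit vectors $e_1\in\hat T$ and $e_2\perp\hat T$ such that
$$
x=\cos\beta\,e_1+\sin\beta\,e_2\in T,\qquad y=-\sin\beta\,e_1+\cos\beta\,e_2\perp T .
$$
Since $\hat T$ is invariant under $\hat M$, we have $e_1^\top\hat Me_2=0$. Therefore
$$
0<q(y)-q(x)=\{q(e_2)-q(e_1)\}\cos2\beta .
$$
As $q(e_2)>q(e_1)$, this forces $\beta<\pi/4$.

The reflected vector $x'=\cos\beta\,e_1-\sin\beta\,e_2$ has $q(x')=q(x)\le s$ and $|\langle y,x'\rangle|=\sin2\beta$. Applying (S4) to $x'$ gives $\sin^22\beta\le s^2$. ∎

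### S1.3 Proofs of Theorems 1 and 3 and Corollary 2

The upper bounds in both theorems follow from Lemma 6 and Theorem 7.

For the lower bounds with patterns, start from $\mathbb R^{\mathcal D}$ with $W_S=\operatorname{span}(e_S)$. Assign any extra coordinates an allowed pattern, and leave them fixed. We regard $\Gamma$ as an operator that maps $T$ into $T^\perp$ and vanishes on $T^\perp$. In each case the observation is the undeformed configuration.

**Lower bound in Theorem 1.** Let $\Gamma$ attain (1), and put $G=\Gamma-\Gamma^\top$ and $O_t=e^{tG}$. The commutator $[P_k,\Gamma]$ consists of the two blocks of $\Gamma\circ\Delta_k$, one with its sign reversed. It follows that $\|[P_k,G]\|=\|\Gamma\circ\Delta_k\|\le1$. Hence
$$
\sin\angle(O_hV_k,V_k)=\|[O_h,P_k]\|\le|h| .
$$
Divide $[0,t]$ into small intervals and use the triangle inequality. In the limit, $\angle(O_{\pm t}V_k,V_k)\le t$.

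By the singular value decomposition of $\Gamma$, the map $O_t$ rotates mutually orthogonal planes through angles $t\sigma_i(\Gamma)$. Each plane has one axis in $T$ and one in $T^\perp$. For $t=\min\{\theta,\pi/(4\chi^\pm)\}$, both rotated segmentations are compatible with the observation, and
$$
\angle(O_tT,O_{-t}T)=2t\chi^\pm .
$$
This proves the bound.

**Theorem 3(b).** Start from the direct sum $\mathcal A$, padded to dimension $n$. Let $H$ be feasible in (3), and extend it by zero. For any subspace $V$, the image $(I+tH)V$ is the graph over $V$ of $t(I-P_V)HP_V+O(t^2)$.

Fix $\varepsilon\in(0,1)$ and take $t=(1-\varepsilon)\theta$. For small $\theta$, the two maps $I\pm tH$ have condition number at most $\kappa$ and move each $V_k$ by at most $\theta$. Their targets are at angle $2t\|(I-\Pi)H\Pi\|+O(t^2)$. Let $\theta\to0$, then $\varepsilon\to0$, and take the supremum over $H$.

**Theorem 3(c).** Rescale an optimal matrix so that $\|\Gamma\|=1$ and $\|(I-P_k)\Gamma P_k\|\le1/\chi^\uparrow$. Let $t$ be the minimum in the statement, and put $F_\pm=I\pm t\Gamma$. Since $\Gamma^2=0$, these maps are mutually inverse, and their condition number is at most $(1+t)^2\le\kappa$. For $x\in V_k$,
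$$
\operatorname{dist}(F_\pm x,V_k)\le\frac{t\|x\|}{\chi^\uparrow}\le\frac{t(1+t)}{\chi^\uparrow}\|F_\pm x\|\le\sin\theta\,\|F_\pm x\| .
$$
Both configurations are therefore compatible with the observation. Their targets are the graphs of $\pm t\Gamma$, which are at angle $2\arctan t$.

**Corollary 2.** We may assume that the right side of the inequality is less than $1$. Put $2\theta=\max_k\angle(V_k,V_k')$, and apply Theorem 7 to the midpoints of $V_k$ and $V_k'$. Both targets lie within $\frac12\arcsin(\chi^\pm\sin2\theta)$ of the same estimate, which proves the inequality. The case $\theta=0$ follows by using arbitrarily small positive radii. The rotations $O_{\pm t}$ with $t\to0$ show that the constant is sharp.

Let $\mathrm{id}$ be the identity function on $\mathcal D$. By definition, $\chi^\pm(\mathcal F)\le\operatorname{Adv}^\pm(\mathrm{id})$. Conversely, let $\Gamma$ be optimal for $\mathrm{id}$, so that its diagonal is zero. Choose a subset $\mathcal F$ uniformly at random. Then $(I-\Pi)\Gamma\Pi$ is feasible in (1), or is zero, and its mean is $\Gamma/4$. Hence
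$$
\max_{\mathcal F}\chi^\pm(\mathcal F)\ge\tfrac14\operatorname{Adv}^\pm(\mathrm{id}),
$$
and (2) completes the proof. ∎

### S1.4 Proof of Theorem 4

Sort the entries of $\Gamma$ by the first block in which their two patterns differ:
$$
\Gamma=\sum_k\Gamma\circ\Delta_k\circ(1-\Delta_1)\circ\cdots\circ(1-\Delta_{k-1}).
$$
The $k$th term is a direct sum of submatrices of $\Gamma\circ\Delta_k$. Hence $\chi^\pm\le K$.

For the lower bound, we combine parity equations on an expander (Grigoriev, 2001) with pattern matrices (Sherstov, 2011). Related constructions give lower bounds on the size of monotone span programs (Pitassi and Robere, 2017; Jeffery, 2020).

*The rule.* For some fixed degree $w$ and infinitely many $m$, there is a $w$-regular graph on $m$ vertices with the following property (see Hoory et al., 2006). Every vertex set $U$ with $|U|\le m/2$ has edge boundary of size $|\partial U|\ge8|U|$.

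Let $\mathcal E$ be the edge set, and choose vertex signs $b_j$ with product $-1$. For $z\in\{\pm1\}^{\mathcal E}$, put $g_j(z)=b_j\prod_{e\ni j}z_e$. Then $\prod_jg_j=-1$, so at every $z$ some $g_j$ equals $-1$.

The blocks are the pairs $(j,\alpha)$, where $\alpha$ assigns a value in $\{1,2\}$ to each edge at $j$. Thus $K=2^wm$. For $x\in\{1,2\}^{\mathcal E}$ and $y\in\{\pm1\}^{\mathcal E\times\{1,2\}}$, define
$$
S_x=\{(j,x|_j):j\in[m]\},\qquad
S'_y=\Big\{(j,\alpha):b_j\prod_{e\ni j}y_{e,\alpha_e}=1\Big\},
$$
where $x|_j$ is the restriction of $x$ to the edges at $j$. Put $z(x,y)_e=y_{e,x_e}$.

We have $(j,\alpha)\in S_x\setminus S'_y$ exactly when $\alpha=x|_j$ and $g_j(z(x,y))=-1$. In particular, no $S_x$ is contained in any $S'_y$. Let $\mathcal F$ consist of all supersets of the sets $S_x$. It contains none of the $S'_y$.

*The matrix.* For a function $h$ on $\{\pm1\}^{\mathcal E}$ with Fourier coefficients $\hat h(J)$, set $\Gamma_h(y,x)=h(z(x,y))$. Orthogonality of characters gives
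$$
(\Gamma_h^\top\Gamma_h)(x,x')=4^{|\mathcal E|}\sum_{J\subseteq\mathcal E}\hat h(J)^2\,1\{x|_J=x'|_J\}.
$$
This symmetric matrix has nonnegative entries and constant row sums. Therefore
$$
\|\Gamma_h\|=8^{|\mathcal E|/2}\|h\|_*,\qquad\|h\|_*^2=\sum_J\hat h(J)^2\,2^{-|J|}.
$$

Write $g_U=\prod_{j\in U}g_j$, which up to sign is the character of $\partial U$. Put $\ell=\lfloor m/2\rfloor$ and $h=\sum_{|U|<\ell}g_U$. By expansion, only $U=\emptyset$ contributes to the constant coefficient. Hence $\|h\|_*\ge1$.

Let $h_j=h(1-g_j)/2$. The terms for $U$ and $U\cup\{j\}$ cancel whenever both occur, so
$$
h_j=\tfrac12\sum_{|U|=\ell-1,\ j\notin U}\big(g_U-g_{U\cup\{j\}}\big).
$$
Every character in this sum has degree at least $8(\ell-1)\ge4m-12$. The triangle inequality gives $\|h_j\|_*\le2^m\,2^{-(2m-6)}=2^{6-m}$.

The matrix $\Gamma_h\circ Z_{(j,\alpha)}$ equals $\Gamma_{h_j}$ with some columns set to zero. Different $y$ may give the same pattern, but (S1) allows arbitrary multiplicities. With $c=\chi^\uparrow$, it yields $\chi^\uparrow\ge2^{m-6}$. Since $K=2^wm$, the claim follows. ∎

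### S1.5 Proof of Theorem 5

Write $\chi$ for $\chi^\pm$ or $\chi^\uparrow$. Constants may depend on $\tau,\phi,\kappa$. We use the following Gaussian bound (Davidson and Szarek, 2001). For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, with probability at least $1-2e^{-u^2/2}$.

**Upper bound.** We may assume that $\chi/\lambda^2$ is below a small constant, since the loss is at most $\pi/2$. As $\chi\ge1$, $\lambda$ is then large. Put $\delta=\lambda^{-2}$ and $C_1=2+\tau^{-1/2}$.

Outside an event of probability at most $CKe^{-n\delta^2/8}\le C/\lambda$, the following hold for all $k$:

- The restriction of $\Xi^\top/\sqrt n$ to $U_0+U_k$ has singular values in $[1-\delta,1+\delta]$.
- The noise satisfies $\|E_k\|\le C_1\sqrt n$.

Let $V_k=\Xi^\top U_k$. Let $\hat V_k$ be spanned by the right singular vectors of $X_k$ with singular value above $C_1\sqrt n$. By Weyl's inequality it has the correct dimension, and the retained singular values are at least $(\lambda/2-C_1)\sqrt n$.

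Since $X_k(I-P_{V_k})=E_k(I-P_{V_k})$, we obtain $\sin\angle(\hat V_k,V_k)\le C/\lambda$. Thus $\hat V_k$ is the graph of a map $N_k:V_k\to V_k^\perp$ with $\|N_k\|\le C/\lambda$.

We next use rotational invariance, as in Kim and Jung (2026, Lemma S3). Given $\Xi$, the law of $X_k$ is invariant under orthogonal maps of $\mathbb R^n$ that fix $V_k$ pointwise. So is the event $\|E_k\|\le C_1\sqrt n$. On that event, the range of $N_k$ is therefore uniformly distributed in $V_k^\perp$, given its dimension.

Represent an orthonormal basis of this range as $G(G^\top G)^{-1/2}$, with $G$ Gaussian. The Gaussian bound with $u=\delta\sqrt n/2$ gives
$$
\|P_{V_l}N_k\|\le\frac{2\sqrt r+u}{\sqrt{n-r}-\sqrt r-u}\,\|N_k\|\le C\delta .
$$
This holds for all pairs with $0\in\{k,l\}$, outside a further event of probability at most $C/\lambda$.

Define $\Phi_k=(I+N_k)\Xi^\top/\sqrt n$ on $U_k$. Expanding the inner product and using the preceding bounds gives
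$$
|\langle\Phi_kv,\Phi_lv'\rangle-\langle v,v'\rangle|\le C\delta\|v\|\|v'\|
$$
for $v\in U_k$ and $v'\in U_l$, whenever $k=l$ or $0\in\{k,l\}$. The polar factor $J_k:U_k\to\hat V_k$ of $\Phi_k$ is thus an isometry within $C\delta$ of $\Phi_k$. Since $\hat P_k=J_kJ_k^\top$,
$$
\big\|J_0^\top\hat P_kJ_0-P_{U_0}P_{U_k}|_{U_0}\big\|\le C\delta .
$$

The second operator equals the identity on $U_0\cap U_k$, and its other eigenvalues are at most $\cos^2\phi$. Let $\hat Y_k\subseteq\hat V_0$ be the eigenspace of $\hat P_0\hat P_k\hat P_0$ for eigenvalues above $(1+\cos^2\phi)/2$. The Davis–Kahan theorem gives
$$
\angle\big(\hat Y_k,\ J_0(U_0\cap U_k)\big)\le C_2\delta .
$$

Apply Algorithm 1 within $\hat V_0$ to the subspaces $\hat Y_k$, with $\theta=C_2\delta$. Theorem 7 gives $\angle(\hat T,J_0U_{\mathcal F})\le C\chi\delta$. Finally, $J_0$ is within $C/\lambda$ of $\Xi^\top/\sqrt n$ on $U_0$, so $\angle(J_0U_{\mathcal F},T)\le C/\lambda$. The exceptional events add at most $C/\lambda$ to the risk.

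**The lower bound $\min\{1,\chi/\lambda^2\}$.** Take the two configurations in $\mathbb R^{\mathcal D}$ constructed for Theorem 1 or Theorem 3(c), with $\theta=1/(4\lambda^2)$. Denote their projections by $P_k^\pm$ and their targets by $U^\pm$. Then
$$
\|P_k^+-P_k^-\|\le\frac1{2\lambda^2},\qquad\angle(U^+,U^-)\ge c\min\{1,\chi/\lambda^2\}.
$$

Let $\xi_0,\dots,\xi_K$ be independent standard Gaussian vectors in $\mathbb R^{\mathcal D}$. Generate one column of data by
$$
x_0=\lambda\xi_0+e_0,\qquad x_k=\lambda\{\xi_0+(I-P_k^\pm)\xi_k\}+e_k .
$$
The noise vectors are independent, with $e_0\sim N(0,I/2)$ and
$$
\operatorname{Cov}(e_k)=\tfrac12I\pm\tfrac{\lambda^2}2(P_k^+-P_k^-).
$$
These covariances have eigenvalues in $[1/4,3/4]$. Pad each block to dimension $p_k$ with independent standard noise.

Here $U_0\cap U_k$ is the range of $P_k^\pm$, and the remaining principal angles equal $\pi/4$. Also $L_kL_k^\top\succeq\lambda^2I$ on the unpadded coordinates. Both models therefore satisfy Assumption 2.

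Given $\xi_0$, the blocks are independent and Gaussian with mean $\lambda\xi_0$. For $k\ge1$, the conditional covariance in both models is
$$
\big(\lambda^2+\tfrac12\big)I-\tfrac{\lambda^2}2(P_k^++P_k^-).
$$
Let $\Xi_0$ be the matrix of the scores $\xi_0$. The pair $(\Xi_0,X)$ thus has the same law in both models, while the targets are $\Xi_0^\top U^\pm$.

With probability at least $1/2$, $\Xi_0^\top$ has condition number at most $2$. Such a map reduces the sine of an angle between subspaces by a factor of at most $2$. The triangle inequality now gives the claimed bound, with noise that is independent across blocks.

**The lower bound $1/\lambda$.** Use the coordinate projections $P_k$ on $\mathbb R^{\mathcal D}$, with $P_0=I$. Let $x_k=P_k(\lambda\xi+g)$, where the score $\xi$ and the noise $g$ are independent standard Gaussian vectors. Assumption 2 holds. Set
$$
\xi'=\frac{(\lambda^2-1)\xi+2\lambda g}{\lambda^2+1}.
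$$
The pairs $(\xi,\lambda\xi+g)$ and $(\xi',\lambda\xi+g)$ have the same law. Every estimator therefore has the same risk for the targets formed from $\xi$ and from $\xi'$.

In the coordinates $(\xi,g)$, these targets are at an angle with sine $2\lambda/(\lambda^2+1)\ge1/\lambda$. With probability at least $1/2$, the Gaussian sample matrix of $(\xi,g)$ has condition number at most $2$. The sample targets are then at angle at least $1/(2\lambda)$, which proves the bound. ∎

### S1.6 Proof of Proposition 8

The upper bound follows from (5) and Theorem 7. For the lower bound, we use the standard anticommuting matrices on the cube, which also underlie the signed adjacency matrix of Huang (2019):
$$
D_ke_S=(-1)^{|S\cap[k]|}\,e_{S\triangle\{k\}}.
$$
They satisfy $D_k^\top=-D_k$, $D_k^2=-I$ and $D_kD_l=-D_lD_k$ for $k\ne l$.

Put $\psi=\arcsin(\sqrt K\sin2\theta)$. The matrix
$$
O=\cos\psi\,I+\frac{\sin\psi}{\sqrt K}\sum_kD_k
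$$
is orthogonal. Extend it by the identity on any extra coordinates, to which we assign the empty pattern.

Since $D_l$ commutes with $P_k$ for $l\ne k$,
$$
\|[O,P_k]\|=\frac{\sin\psi}{\sqrt K}=\sin2\theta .
$$
The midpoints of $V_k$ and $OV_k$ are thus compatible with both configurations. The two joint lines are spanned by $e_{[K]}$ and $Oe_{[K]}$, which are at angle $\psi$. Hence $\mathfrak R(\theta)\ge\psi/2$. ∎

## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Albeverio, S. and Motovilov, A. K. (2021). Optimal bounds on the speed of subspace evolution. arXiv:2111.05677.

Barnum, H. and Saks, M. (2004). A lower bound on the quantum query complexity of read-once functions. *J. Comput. System Sci.* 69.

Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM* 48.

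Belovs, A. (2015). Variations on quantum adversary. arXiv:1504.06943.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Choi, S. and Jung, S. (2022). Integrative decomposition of multi-source data by identifying partially-joint score subspaces. Preprint.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.

Feng, Q., Jiang, M., Hannig, J. and Marron, J. S. (2018). Angle-based joint and individual variation explained. *J. Multivariate Anal.* 166.

Gaynanova, I. and Li, G. (2019). Structural learning and integrative decomposition of multi-view data. *Biometrics* 75.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259.

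Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43.

Høyer, P., Lee, T. and Špalek, R. (2007). Negative weights make adversaries stronger. *Proc. STOC*.

Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. of Math.* 190.

Ito, T. and Jeffery, S. (2019). Approximate span programs. *Algorithmica* 81.

Jeffery, S. (2020). Span programs and quantum space complexity. *Proc. ITCS*.

Kim, K. and Jung, S. (2026). Testing and segmentation of joint and individual components in integrative multi-source factor models. arXiv:2610.01313.

Kothari, R. (2014). An optimal quantum algorithm for the oracle identification problem. *Proc. STACS*.

Lee, T., Mittal, R., Reichardt, B. W., Špalek, R. and Szegedy, M. (2011). Quantum query complexity of state conversion. *Proc. FOCS*. arXiv:1011.3020.

Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7.

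Lock, E. F., Park, J. Y. and Hoadley, K. A. (2022). Bidimensional linked matrix factorization for pan-omics pan-cancer analysis. *Ann. Appl. Stat.* 16.

Paulsen, V. (2002). *Completely Bounded Maps and Operator Algebras*. Cambridge University Press.

Pitassi, T. and Robere, R. (2017). Strongly exponential lower bounds for monotone computation. *Proc. STOC*.

Prothero, J., Jiang, M., Hannig, J., Tran-Dinh, Q., Ackerman, A. and Marron, J. S. (2024). Data integration via analysis of subspaces (DIVAS). *TEST* 33.

Reichardt, B. W. (2011). Reflections for quantum query algorithms. *Proc. SODA*.

Sergazinov, R., Taeb, A. and Gaynanova, I. (2025). A spectral method for multi-view subspace learning using the product of projections. Preprint.

Sherstov, A. A. (2011). The pattern matrix method. *SIAM J. Comput.* 40.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

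Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

Yi, S., Wong, R. K. W. and Gaynanova, I. (2023). Hierarchical nuclear norm penalization for multi-view data integration. *Biometrics* 79.
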